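\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,hyperref,cleveref}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\tr}{\operatorname{tr}}

\title{Sharp Convergence of Distributional Dynamic Mode Decomposition from Untracked Particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

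\begin{document}
\maketitle

\begin{abstract}
Dynamic mode decomposition (DMD) for the distributional Koopman operator is known to converge to a Galerkin matrix when the snapshots are exact probability distributions. We determine what can be recovered when each snapshot is a finite cloud of particles whose identities are lost between two frames. For continuous observables of polynomial degree $d\le\infty$, the Galerkin matrix can be recovered almost surely for every system if and only if the limit superior of the cloud sizes is at least $2d$. Uniform convergence with bounded clouds needs $d+1$ different sizes. For polynomial or smooth observables and every list of cloud sizes, we find the minimax error up to constant factors. It is given by a Christoffel function of the reciprocal sizes and is attained by a DMD with signed weights. For $m$ clouds of $K$ particles each, it is of order $m^{-1/2}+K^{-1}$.
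\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Koopman analysis studies a dynamical system through the linear evolution of its observables, and dynamic mode decomposition (DMD) approximates this evolution by least squares~\cite{Williams,KordaMezic}. To treat random systems whose particles cannot be tracked, Oprea, Townsend, and Yang~\cite{OTY} introduced the distributional Koopman operator (DKO), whose observables are functions of a probability distribution. Their main result~\cite[Thm.~5.1]{OTY} concerns a fixed dictionary of observables and $m$ pairs $(\pi_j,T\pi_j)$, where the $\pi_j$ are i.i.d.\ random distributions and $T$ is the transfer operator. It states that the DMD matrix converges almost surely to the Galerkin matrix $D_\infty$ of the DKO. The theorem needs every distribution to be known exactly. An experiment instead records a finite cloud of particles, and later the same cloud without labels. On such data, DMD generally converges to the wrong matrix (see \Cref{ex:bias}).

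A Monte Carlo rate for exact data is suggested in~\cite{OTY}, and finite-data bounds for extended DMD are by now well developed~\cite{Nuske,Philipp,Llamazares,Fassler}. Applied to particle clouds, the Monte Carlo bounds control the distance to a Galerkin matrix of the finite particle system, which is not $D_\infty$. Recent distributional Koopman methods learn their observables from unpaired snapshots~\cite{DisKO,KoopCell}. The data model closest to ours is that of Beier et al.~\cite{Beier} and Bi, Schmitzer, and Stier~\cite{Bi}, who estimate a joint density from batches of unpaired points. All their batches share one law, whereas $D_\infty$ depends on how the law varies from one cloud to the next. We are not aware of earlier necessary conditions or lower bounds for recovering $D_\infty$ from such data.

In this work, we replace exact distributions by clouds of arbitrary sizes $K_1,K_2,\ldots\in\mathbb N\cup\{\infty\}$, where $K_j=\infty$ stands for exact data. As in~\cite{OTY}, we assume no smoothness of the dynamics. The answer depends on the polynomial degree $d\le\infty$ of the dictionary, which is $1$ for means and $2$ for variances. We first show that $D_\infty$ can be recovered almost surely for every system if and only if
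\[
\limsup_{j\to\infty}K_j\ge 2d
\]
(see \Cref{thm:as}). Thus, two particles per cloud suffice for means, four suffice for variances, and neither number can be lowered. The case $K_j\equiv\infty$ is the theorem of~\cite{OTY}.

We then find the optimal rate. For every dictionary of finite degree $d$ and every list of sizes, the minimax error is, up to constants depending only on the dictionary and the conditioning of its Gram matrix,
\[
\max\Big\{p(0)\;:\;\deg p\le d,\quad \|p\|^2+\sum_{j:\,K_j\ge d}p(1/K_j)^2\le1\Big\},
\]
where $\|p\|$ is the Euclidean norm of the coefficients of the polynomial $p$. A formula of the same kind holds for smooth dictionaries of any degree. A DMD with signed weights attains the rate (see \Cref{algo:xdmd,thm:upper}), and no method does better, even for the sum of the eigenvalues (see \Cref{thm:lower}). One consequence is that uniform convergence with bounded clouds needs $d+1$ different sizes (see \Cref{cor:uniform}). Another is that $q\le d$ well-separated sizes leave an unavoidable error comparable to the reciprocal of their product (see \Cref{ex:several}).

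The upper bounds use known tools: U-statistics~\cite{Hoeffding}, expansions in the reciprocal sample size~\cite{LemairePages,CST}, and extrapolation across sample sizes~\cite{SGO,JiaoHan}. Such extrapolation has recently been applied to pooled records in~\cite{Pooled}. The duality between ridge weights and a hardest pair of hypotheses follows Donoho~\cite{Donoho}. The main new ingredient is in the lower bound, which reduces to a problem about the margins of $2\times2$ tables, as in ecological inference~\cite{Goodman}. We use the classical hypergeometric equation for these margins~\cite{GZK,TKT} to construct a perturbation whose effect on clouds of size $K$ is proportional to $p(1/K)$, for all $K$ at once and for any prescribed $p$ (see \Cref{lem:margins}).

We set up the problem in \Cref{sec:background} and prove the almost sure result in \Cref{sec:as}. \Cref{sec:upper} presents the weighted DMD and its error bound, and \Cref{sec:lower} shows that the bound is optimal. We evaluate the rate for several experimental designs in \Cref{sec:examples} and list open questions in \Cref{sec:future}.

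\section{Background}\label{sec:background}

We recall the Galerkin matrix of the DKO (see \Cref{sec:dko}), describe the data (see \Cref{sec:cohorts}), and define the degree of a dictionary (see \Cref{sec:degree}).

\subsection{The DKO and Its Galerkin Matrix}\label{sec:dko}

Let $M$ be a Polish space without isolated points, and give the set $\mathcal P(M)$ of probability measures the weak topology. One time step of a Markovian random dynamical system is described by a Markov kernel $Q$ on $M$. Conversely, every Markov kernel comes from a discrete-time system driven by i.i.d.\ noise~\cite[Ch.~I]{Kifer}. The transfer operator and the DKO are
\[
T\pi=\int_M Q(x,\cdot)\,d\pi(x),\qquad [\mathcal Dh](\pi)=h(T\pi).
\]

A \emph{dictionary} is a vector $\bh=(h_1,\ldots,h_n)^\top$ of bounded, continuous, linearly independent functions on $\mathcal P(M)$. We exclude the trivial case of constant $\bh$. Given a probability measure $\bP$ on $\mathcal P(M)$, set
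\[
G=\int\bh(\pi)\bh(\pi)^\top d\bP(\pi),\qquad Y=\int\bh(T\pi)\bh(\pi)^\top d\bP(\pi),\qquad D_\infty=YG^{-1}.
\]
A \emph{system} is a pair $(\bP,Q)$ for which $G$ is invertible, and $\mathcal S_\gamma$ is the set of systems with $G\succeq\gamma\Id$, where $\gamma>0$. We call a system \emph{regular} if $\bP$ has full support and $x\mapsto Q(x,\cdot)$ is continuous. In that case $\bP$ is the law of a dense random measure in the sense of~\cite{OTY}, and $\mathcal D$ preserves continuity. Our positive results hold for all systems, and our negative results use only regular ones.

\subsection{Untracked Cohorts}\label{sec:cohorts}

\begin{definition}[Cohort]
A \emph{cohort of size} $K\in\mathbb N$ is generated by drawing $\pi\sim\bP$ and then, given $\pi$, drawing $K$ independent pairs $(X_k,X_k')$ with $X_k\sim\pi$ and $X_k'\sim Q(X_k,\cdot)$. Only the two clouds
\[
\hat\pi=\frac1K\sum_{k=1}^K\delta_{X_k},\qquad \hat\mu=\frac1K\sum_{k=1}^K\delta_{X'_k}
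\]
are recorded. A cohort of size $K=\infty$ records $(\hat\pi,\hat\mu)=(\pi,T\pi)$.
\end{definition}

The data are $m$ independent cohorts $(\hat\pi_j,\hat\mu_j)$ whose sizes form a known, deterministic \emph{schedule} $\bK=(K_1,\ldots,K_m)$. We write $t_j=1/K_j\in[0,1]$. An \emph{estimator} is any measurable function of the data, and it may depend on $\bh$ and $\bK$. The DMD of~\cite{OTY}, which we call \emph{plain DMD}, returns $\Phi\Psi^\dagger$, where the $j$th columns of $\Psi$ and $\Phi$ are $\bh(\hat\pi_j)$ and $\bh(\hat\mu_j)$.

\begin{example}[Bias of Plain DMD]\label{ex:bias}
Take $n=1$, $h_1(\pi)=\int f\,d\pi$, and a kernel $Q(x,\cdot)$ that does not depend on $x$. If all cohorts have size $K$, then plain DMD converges to
\[
\frac{Y}{G+K^{-1}\int\operatorname{Var}_\pi(f)\,d\bP(\pi)},
\]
which in general differs from $D_\infty=Y/G$.
\end{example}

\subsection{The Degree of a Dictionary}\label{sec:degree}

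\begin{definition}[Degree]
A \emph{segment} of $\bh$ is a function
\[
F(u)=\bh\big((1-u)\nu_0+u\nu_1\big),\qquad 0\le u\le1,
\]
with \emph{endpoints} $\nu_0,\nu_1\in\mathcal P(M)$. Its degree is its degree as a vector-valued polynomial in $u$, or $\infty$ if it is not a polynomial. The \emph{degree} $d\in\{1,2,\ldots,\infty\}$ of $\bh$ is the supremum of the degrees of its segments.
\end{definition}

The degree expresses the hierarchy $H_1\subset H_2\subset\cdots$ of~\cite{OTY} without derivatives. The following standard representation is proved in \Cref{app:polar}.

\begin{lemma}\label{lem:polar}
If $d<\infty$, there is a bounded, continuous, symmetric $\bff:M^d\to\R^n$ such that $\bh(\pi)=\pi^{\otimes d}(\bff):=\int\bff\,d\pi^{\otimes d}$ for all $\pi\in\mathcal P(M)$.
\end{lemma}

Throughout, $B$ is a bound on the Euclidean norm $|\bh|$ and, when $d<\infty$, on $|\bff|$. For a symmetric $\bg:M^d\to\R^n$ and a cloud of $K\ge d$ particles, we use the U-statistic
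\[
U_{\bg}(\hat\pi)=\binom Kd^{-1}\sum_{|I|=d}\bg(X_I),\qquad X_I=(X_k)_{k\in I},
\]
which needs no labels. For $K=\infty$ we set $U_{\bg}(\hat\pi)=\pi^{\otimes d}(\bg)$.

We say that a dictionary is $C^k$ if $\bh(\pi)=\mathbf H(\int\phi\,d\pi)$, where $\phi$ is a bounded continuous map from $M$ to a separable Hilbert space and $\mathbf H$ has $k$ continuous Fr\'echet derivatives that are bounded on bounded sets.

The negative results use three elementary facts.
\begin{enumerate}[label=(F\arabic*),noitemsep]
\item Since $M$ has no isolated points, the finitely supported measures that avoid a given finite set are dense in $\mathcal P(M)$.
\item A segment depends continuously on its endpoints in the supremum norm.
\item A continuous function $F$ on $[0,1]$ is a polynomial of degree less than $k$ if and only if $\int F\chi^{(k)}\,du=0$ for all $\chi\in C_c^\infty(0,1)$.
\end{enumerate}
By linear independence and (F1), we can fix finitely supported $\rho_1,\ldots,\rho_n$ such that $\bh(\rho_1),\ldots,\bh(\rho_n)$ is a basis of $\R^n$. We set
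\[
\bP_0=\frac1n\sum_{i=1}^n\delta_{\rho_i},\qquad G_0=\int\bh\bh^\top d\bP_0,\qquad \gamma_0=\tfrac14\lambda_{\min}(G_0)>0.
\]
We also fix a probability measure $\bP_*$ with full support on the separable space $\mathcal P(M)$.

\section{Almost Sure Convergence from Small Cohorts}\label{sec:as}

We begin with the exact condition under which the conclusion of~\cite[Thm.~5.1]{OTY} can be achieved from cohorts.

\begin{theorem}\label{thm:as}
Let $\bh$ be a dictionary of degree $d\le\infty$, let $K_1,K_2,\ldots$ be an infinite schedule, and set $K^*=\limsup_jK_j$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $K^*\ge2d$, there are estimators $\hat D_m$, based on the first $m$ cohorts, such that $\|\hat D_m-D_\infty\|_F\to0$ almost surely for every system.
\item If $K^*<2d$, there are two regular systems such that no sequence of estimators converges in probability to $D_\infty$ for both.
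\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose first that $K^*=\infty$. Keep a subsequence of cohorts along which $K_j\to\infty$, and run plain DMD. Given $\pi$, the clouds are empirical measures of $\pi$ and $T\pi$, so they converge weakly to these measures almost surely as $K\to\infty$~\cite[Thm.~11.4.1]{Dudley}. By dominated convergence,
\[
\E[\bh(\hat\mu_j)\bh(\hat\pi_j)^\top]\to Y,\qquad \E[\bh(\hat\pi_j)\bh(\hat\pi_j)^\top]\to G.
\]
The strong law for independent, uniformly bounded variables gives the claim.

Now suppose that $2d\le K^*<\infty$. The size $K^*$ occurs infinitely often. We keep only those cohorts and renumber them, so the data are i.i.d. Define
\[
\bg(x_1,\ldots,x_d)=\int\bff(x'_1,\ldots,x_d')\,Q(x_1,dx_1')\cdots Q(x_d,dx_d').
\]
Then $\bg$ is symmetric, $|\bg|\le B$, and
\[
\bh(T\pi)=\pi^{\otimes d}(\bg),\qquad \E[U_{\bff}(\hat\mu)\mid\hat\pi]=U_{\bg}(\hat\pi).
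\]
We estimate $\bg$ by least squares over a growing finite set. Let $\mathcal G$ be the set of symmetric Borel maps from $M^d$ to the closed ball of radius $B$. Choose $\bg_1,\bg_2,\ldots\in\mathcal G$ that are dense in $\mathcal G$ in $L^2(\rho)$ for every symmetric probability measure $\rho$ on $M^d$. For instance, symmetrize the step functions over a countable generating algebra with values in a countable dense subset of the ball.

For $\bg'\in\mathcal G$, let $\ell(\bg')=\E|U_{\bff}(\hat\mu)-U_{\bg'}(\hat\pi)|^2$. Then $\ell(\bg')-\ell(\bg)=\E|U_{\bg'-\bg}(\hat\pi)|^2$. With $\rho=\int\pi^{\otimes d}\,d\bP$, two applications of Jensen's inequality give
\begin{equation}\label{eq:sandwich}
\int|\pi^{\otimes d}(\bg'-\bg)|^2\,d\bP\;\le\;\ell(\bg')-\ell(\bg)\;\le\;\int|\bg'-\bg|^2\,d\rho .
\end{equation}
Let $\ell_m$ be the empirical version of $\ell$ over $m$ cohorts. Let $Z_m(\bg')$ be the average of $\bg'(X_I)\bff(X_J)^\top$ over these cohorts and over all ordered pairs of \emph{disjoint} $d$-subsets $I,J$ of the first cloud. Such pairs exist because $K^*\ge2d$. The mean of $Z_m(\bg')$ is
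\[
Z(\bg')=\int\pi^{\otimes d}(\bg')\,\bh(\pi)^\top d\bP,\qquad\text{so that}\quad Z(\bff)=G,\quad Z(\bg)=Y.
\]
Hoeffding's inequality, a union bound, and the Borel--Cantelli lemma show that almost surely
\[
\max_{i\le m}\Big(|\ell_m(\bg_i)-\ell(\bg_i)|+\|Z_m(\bg_i)-Z(\bg_i)\|_F\Big)\to0 .
\]
Let $\hat\bg_m$ be the first minimizer of $\ell_m$ among $\bg_1,\ldots,\bg_m$. The right inequality in~\eqref{eq:sandwich} gives $\ell(\hat\bg_m)\to\ell(\bg)$, and the left one then gives
\begin{equation}\label{eq:dkoconv}
\int\big|\pi^{\otimes d}(\hat\bg_m)-[\mathcal D\bh](\pi)\big|^2\,d\bP(\pi)\to0\quad\text{almost surely}.
\end{equation}
Hence $Z(\hat\bg_m)\to Y$, and so $Z_m(\hat\bg_m)\to Y$. Since $Z_m(\bff)\to G$, the estimator $Z_m(\hat\bg_m)Z_m(\bff)^\dagger$ converges to $D_\infty$ almost surely.

(b) Put $k=K^*+1\le2d$, and choose a segment $F$ with $2\deg F\ge k$. We claim that for some $\mu_0\in\mathcal P(M)$ the function $(\bh(\mu_0)-F)F^\top$ is not a polynomial of degree less than $k$. Suppose otherwise. Subtracting the functions for two measures at which $\bh$ differs shows that $F$ is a polynomial of degree less than $k$. Then so is $FF^\top$. Its trace $|F|^2$ has degree $2\deg F\ge k$, a contradiction.

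By (F3), there is $\chi\in C_c^\infty(0,1)$ with $|\chi^{(k)}|\le\frac12$ such that
\begin{equation}\label{eq:neq}
\bh(\mu_0)\bb^\top\ne\Gamma,\qquad\text{where}\quad \bb=\int F\chi^{(k)}du,\quad \Gamma=\int FF^\top\chi^{(k)}du .
\end{equation}
By (F1) and (F2), we may assume that the endpoints $\nu_0,\nu_1$ have finite supports disjoint from those of the $\rho_i$. Take a continuous $\psi:M\to[0,1]$ that equals $1$ on the former supports and $0$ on the latter. For $0<\eta<\frac12$, define
\[
Q(x,\cdot)=(1-\psi(x))\delta_x+\psi(x)\mu_0,\qquad \bP_\pm=(1-2\eta)\bP_0+\eta\bP_*+\eta\bP'_\pm,
\]
where $\bP'_\pm$ is the law of $(1-u)\nu_0+u\nu_1$ when $u$ has density $1\pm\chi^{(k)}$. Both systems are regular. Their matrices satisfy
\[
G_+-G_-=2\eta\Gamma,\qquad Y_+-Y_-=2\eta\,\bh(\mu_0)\bb^\top .
\]
Since $T\rho_i=\rho_i$, both Galerkin matrices tend to $\Id$ as $\eta\to0$. If they had a common value $D$, then $\bh(\mu_0)\bb^\top=D\Gamma$. By~\eqref{eq:neq}, this is impossible for small $\eta$. Fix such an $\eta$.

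Given $u$, the law of a cohort of size $K$ is a polynomial of degree at most $K$ in $u$. As in the classical nonidentifiability of binomial mixtures, cohorts of size $K<k$ therefore have the same law under both systems. Only finitely many cohorts are larger, and their laws are equivalent because $\bP_+$ and $\bP_-$ are. Thus, the two laws of the whole data sequence are equivalent. A sequence that converges in probability to a constant under one converges to the same constant under the other.
\end{proof}

The limit~\eqref{eq:dkoconv} uses only $K^*\ge d$, and it recovers $\mathcal D\bh$ itself rather than its projection. On the other hand, the proof gives no rate. We will see in \Cref{cor:uniform} that no uniform rate is possible when all cohorts have one finite size.

\section{Extrapolating DMD in the Cohort Size}\label{sec:upper}

The bias in \Cref{ex:bias} is a function of $1/K$. This suggests combining cohorts of different sizes with weights that extrapolate to $1/K=0$.

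\subsection{The Rate of a Schedule}

For a polynomial $p(t)=\sum_lp_lt^l$, write $\|p\|^2=\sum_lp_l^2$. For matrix coefficients, we use their Frobenius norms.

\begin{definition}[Rate of a Schedule]
For an integer $r\ge1$, let
\begin{equation}\label{eq:rate}
\cR_r(\bK)=\max\Big\{p(0)\;:\;\deg p\le r,\quad\|p\|^2+\sum_{j:\,K_j\ge r}p(t_j)^2\le1\Big\}.
\end{equation}
\end{definition}

Thus, $\cR_r^{-2}$ is a regularized Christoffel function of the points $t_j$, evaluated at $0$, and $(1+m)^{-1/2}\le\cR_r\le1$. In the rest of this section, sums over $j$ are restricted to $K_j\ge r$. Set
\begin{equation}\label{eq:weights}
\tau_j=(1,t_j,\ldots,t_j^r)^\top,\qquad V=\Id+\sum_j\tau_j\tau_j^\top,\qquad c=V^{-1}e_0,\qquad w_j=\tau_j^\top c,
\end{equation}
where $e_0=(1,0,\ldots,0)^\top$. The constraint in~\eqref{eq:rate} is the ellipsoid defined by $V$, so $\cR_r^2=e_0^\top V^{-1}e_0=c^\top Vc$. Therefore,
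\begin{equation}\label{eq:identities}
|c|^2+\sum_jw_j^2=\cR_r^2,\qquad \sum_jw_j\tau_j=e_0-c .
\end{equation}

\subsection{The Algorithm}

We treat three situations, which we call polynomial, smooth, and exact.
\begin{enumerate}[noitemsep]
\item[(P)] The dictionary has degree $d=r$, and the schedule is arbitrary.
\item[(S)] The dictionary is $C^{4r-2}$, and the schedule has at most $r$ distinct finite sizes.
\item[(E)] The dictionary is arbitrary, and every $K_j=\infty$.
\end{enumerate}

\begin{algorithm}[ht]
\caption{Extrapolated DMD for the DKO}\label{algo:xdmd}
\begin{algorithmic}[1]
\State Discard the cohorts with $K_j<r$, and compute the weights $w_j$ in~\eqref{eq:weights}.
\State In case (P), set $\Psi_j=U_{\bff}(\hat\pi_j)$, $\Phi_j=U_{\bff}(\hat\mu_j)$, and $\kappa_j=\prod_{i=0}^{r-1}(1-it_j)$.
\State In cases (S) and (E), set $\Psi_j=\bh(\hat\pi_j)$, $\Phi_j=\bh(\hat\mu_j)$, and $\kappa_j=1$.
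\State Form $\hat Y=\sum_jw_j\kappa_j\Phi_j\Psi_j^\top$ and $\hat G=\sum_jw_j\kappa_j\Psi_j\Psi_j^\top$.
\State \Return $\hat D=\hat Y\hat G^\dagger$.
\end{algorithmic}
\end{algorithm}

The weights may be negative. If all cohorts have one size $K\ge r$, then the weights are equal and positive, and in cases (S) and (E) \Cref{algo:xdmd} is plain DMD.

\begin{lemma}\label{lem:poly}
Assume (P), (S), or (E). For every system, there are matrix polynomials $\Pi_Y,\Pi_G$ of degree at most $r$ with $\Pi_Y(0)=Y$, $\Pi_G(0)=G$, and $\|\Pi_Y\|,\|\Pi_G\|\le A$, such that
\[
\E[\kappa_j\Phi_j\Psi_j^\top]=\Pi_Y(t_j),\qquad \E[\kappa_j\Psi_j\Psi_j^\top]=\Pi_G(t_j)\qquad\text{whenever }K_j\ge r .
\]
The constant $A$ depends only on $\bh$ and $r$. In cases (P) and (E), one can take $A=(3r)^rB^2$.
\end{lemma}

\begin{proof}
The claim for $G$ is the claim for $Y$ with $Q(x,\cdot)=\delta_x$, so we only consider $Y$. A cohort of infinite size has $\E[\kappa_j\Phi_j\Psi_j^\top]=Y$. This settles (E) and lets us restrict to finite sizes $K=1/t$.

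In case (P), $\Phi_j\Psi_j^\top$ is the average of $\bff(X_I')\bff(X_J)^\top$ over all pairs of $r$-subsets $I,J$. The mean $Y_l$ of such a term depends only on the system and on $l=|I\cap J|$. Moreover, $Y_0=Y$ and $\|Y_l\|_F\le B^2$. A fraction $\binom rl\binom{K-r}{r-l}/\binom Kr$ of the pairs has overlap $l$. Multiplying by $\kappa_j=r!\binom Kr/K^r$ shows that we may take
\[
\Pi_Y(t)=\sum_{l=0}^rY_l\binom rl\frac{r!}{(r-l)!}\;t^l\prod_{i=r}^{2r-l-1}(1-it).
\]
The norms of its coefficients sum to at most $B^2\sum_l\binom rlr^l(2r)^{r-l}=(3r)^rB^2$.

In case (S), let $C$ denote constants depending only on $\bh$ and $r$. Given $\pi$, the matrix $\Phi_j\Psi_j^\top$ is a $C^{4r-2}$ function of the average of the i.i.d.\ vectors $(\phi(X_k),\phi(X'_k))$. Apply \Cref{lem:expansion} with $s=2r-1$ and average over $\pi$. This gives
\[
\E[\Phi_j\Psi_j^\top]=\Pi(t)+e(t),\qquad\|e(t)\|_F\le Ct^{2r-1},
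\]
where $\Pi$ is a polynomial of degree less than $4r$ with $\Pi(0)=Y$ and $\|\Pi\|\le C$.

Let $s_1,\ldots,s_q$, with $q\le r$, be the reciprocals of the distinct finite sizes. Let $\tilde\Pi$ be the remainder of $\Pi$ on division by the monic polynomial $t\prod_i(t-s_i)$. The divisor has bounded coefficients, so $\|\tilde\Pi\|\le C$. Define
\[
\Pi_Y(t)=\tilde\Pi(t)+\sum_{i=1}^qe(s_i)\,\frac t{s_i}\prod_{l\ne i}\frac{t-s_l}{s_i-s_l}.
\]
This polynomial has degree at most $q$ and takes the required values at $0,s_1,\ldots,s_q$. Reciprocals of distinct positive integers satisfy $|s_i-s_l|\ge s_i^2/2$. Hence the polynomial multiplying $e(s_i)$ has norm at most $4^{r-1}s_i^{-(2r-1)}$, and $\|\Pi_Y\|\le C$.
\end{proof}

\subsection{A Finite-Sample Error Bound}

\begin{theorem}\label{thm:upper}
Assume (P), (S), or (E), and consider any system in $\mathcal S_\gamma$. For $0<\delta<1$, put
\[
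\varepsilon=\Big(A+B^2+B^2\sqrt{2\log(2/\delta)}\Big)\,\cR_r(\bK).
\]
If $\varepsilon\le\gamma/2$, then with probability at least $1-\delta$ the output of \Cref{algo:xdmd} satisfies
\[
\|\hat D-D_\infty\|_F\le\frac2\gamma\Big(1+\frac{B^2}\gamma\Big)\varepsilon .
\]
Without any condition on $\varepsilon$,
\[
\E\min\big(1,\|\hat D-D_\infty\|_F\big)\le\frac2\gamma\Big(2+\frac{B^2}{\gamma}\Big)(A+B^2)\,\cR_r(\bK).
\]
\end{theorem}

\begin{proof}
Write $\Pi_Y(t)=\sum_l\Pi_{Y,l}t^l$. By \Cref{lem:poly} and~\eqref{eq:identities},
\[
\E\hat Y-Y=-\sum_{l=0}^rc_l\Pi_{Y,l},\qquad\text{so}\qquad\|\E\hat Y-Y\|_F\le A\cR_r .
\]
The summands of $\hat Y$ are independent, and the $j$th has norm at most $B^2|w_j|$. Since $\sum_jw_j^2\le\cR_r^2$, we get $\E\|\hat Y-\E\hat Y\|_F\le B^2\cR_r$. Changing one cohort changes $\|\hat Y-\E\hat Y\|_F$ by at most $2B^2|w_j|$. The bounded differences inequality then gives $\|\hat Y-Y\|_F\le\varepsilon$ with probability at least $1-\delta/2$. The same bounds hold for $\hat G$.

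If $\|\hat G-G\|_F\le\gamma/2$, then $\hat G\succeq\frac\gamma2\Id$ and $\hat D-D_\infty=[(\hat Y-Y)-D_\infty(\hat G-G)]\hat G^{-1}$. As $\|D_\infty\|_F\le B^2/\gamma$, we obtain
\begin{equation}\label{eq:perturb}
\|\hat D-D_\infty\|_F\le\frac2\gamma\Big(\|\hat Y-Y\|_F+\frac{B^2}\gamma\|\hat G-G\|_F\Big).
\end{equation}
This proves the first claim. For the second, take expectations in~\eqref{eq:perturb} on the event $\|\hat G-G\|_F\le\gamma/2$, and bound the probability of its complement by Markov's inequality.
\end{proof}

In cases (P) and (E), the number $n$ of observables enters the bound only through $B$ and $\gamma$.

\section{Optimality of the Rate}\label{sec:lower}

We now show that $\cR_r$ is a lower bound for every dictionary of degree at least $r$. We first construct perturbations of a model with two states, and then embed that model in $M$.

\subsection{The Margins of a Two-by-Two Table}

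Each point $\theta=(u,v,z)$ of the open tetrahedron
\[
\Delta=\{(u,v,z):\max(0,u+v-1)<z<\min(u,v)\}
\]
defines the law of a pair of bits $(\xi,\xi')$ with $\E\xi=u$, $\E\xi'=v$, and $\E\xi\xi'=z$. The \emph{margins of size $K$} are the sums $(a,a')=\sum_{k\le K}(\xi_k,\xi_k')$ of $K$ independent pairs. The margins of size $\infty$ are $(u,v)$. For an integrable function $\sigma$ on $\Delta$, let $\mathsf M_K\sigma$ be the signed measure obtained by integrating the law of the margins of size $K$ against $\sigma(\theta)\,d\theta$. The map $\mathsf M_K$ is linear and preserves positivity.

\begin{lemma}\label{lem:margins}
Let $r\ge1$ and $\chi\in C_c^\infty(\Delta)$. There are smooth functions $\sigma_0,\ldots,\sigma_r$, with integral zero and support in that of $\chi$, having the following properties. For a polynomial $p$ of degree at most $r$, put $\sigma_p=\sum_lp_l\sigma_l$. Then
\begin{enumerate}[label=(\roman*),noitemsep]
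\item $\mathsf M_K\sigma_p=p(1/K)\,\mathsf M_K\sigma_0$ for every $K\in\mathbb N\cup\{\infty\}$,
\item $\mathsf M_K\sigma_0=0$ for $K<r$, and
\item $\mathsf M_\infty\sigma_0$ has density $(\partial_u\partial_v)^r\int\chi\,dz$.
\end{enumerate}
\end{lemma}

\begin{proof}
For finite $K$, the law of the margins is determined linearly by its generating function
\[
\E\big[(1+\alpha)^a(1+\beta)^{a'}\big]=g^K,\qquad g=1+u\alpha+v\beta+z\alpha\beta .
\]
Let $\mathcal N=u\partial_u+v\partial_v+z\partial_z$ and $\mathcal B_i=\partial_u\partial_v+(\mathcal N+i+1)\partial_z$. Since $\mathcal Ng=g-1$, we have for every integer $k\ge0$
\[
\partial_u\partial_vg^k=k(k-1)\alpha\beta g^{k-2},\qquad \mathcal N\partial_zg^k=k(k-1)\alpha\beta g^{k-2}(g-1).
\]
These two terms sum to $(k-1)\partial_zg^k$, which is the hypergeometric equation of the table. Hence $\mathcal B_ig^k=(k+i)\partial_zg^k$. Now $\partial_z^ig^K$ is either zero or a multiple of $g^{K-i}$ by a factor independent of $\theta$. It follows that
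\[
\mathcal B_i\,\partial_z^ig^K=K\,\partial_z^{i+1}g^K\qquad(i\ge0).
\]
Define $\mathcal L_l=\partial_z^l\,\mathcal B_{r-l-1}\cdots\mathcal B_1\mathcal B_0$ for $0\le l<r$, and $\mathcal L_r=\partial_z^r$. These operators do not depend on $K$, and induction gives
\[
\mathcal L_l\,g^K=K^{r-l}\,\partial_z^rg^K .
\]
Let $\sigma_l=\mathcal L_l^*\chi$, where the star denotes the formal adjoint. Then $\int\sigma_l=0$ because $\mathcal L_l1=0$, and
\[
\int g^K\sigma_l\,d\theta=K^{r-l}\int\chi\,\partial_z^rg^K\,d\theta .
\]
This proves (i) for finite $K$, and (ii) follows since $\partial_z^rg^K=0$ for $K<r$. Finally, a smooth function $\varphi(u,v)$ satisfies $\mathcal L_0\varphi=(\partial_u\partial_v)^r\varphi$ and $\mathcal L_l\varphi=0$ for $l\ge1$. This proves (i) for $K=\infty$, as well as (iii).
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
Let $\bh$ be any dictionary of degree $d\ge r\ge1$. There is $c_0>0$, depending only on $\bh$ and $r$, with the following property. For every schedule $\bK$ and every estimator $\hat D$, there is a regular system in $\mathcal S_{\gamma_0}$ for which
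\[
\Pr\Big(\big|\tr\hat D-\tr D_\infty\big|\ge c_0\,\cR_r(\bK)\Big)\ge\frac14 .
\]
\end{theorem}

\begin{proof}
We use Le Cam's method with two priors~\cite[Ch.~2]{Tsybakov}.

\emph{Step 1: Two laws on tables.}
Choose a segment $F$ of degree at least $r$, with endpoints $\nu_0,\nu_1$. By (F3), there is $\chi_1\in C_c^\infty(0,1)$ with
\[
\bb:=\int F\chi_1^{(r)}\,du\ne0 .
\]
We have $(u,u,u^2)\in\Delta$ for all $0<u<1$. After applying a partition of unity, we may therefore assume that $\chi_1$ is supported in a closed interval $\mathcal I$ such that $\mathcal I\times\mathcal I\times\mathcal J\subset\Delta$ for some nondegenerate closed interval $\mathcal J$. Take a smooth $\chi_2$ supported in $\mathcal J$ with integral one, and apply \Cref{lem:margins} to $\chi=\chi_1(u)\chi_1(v)\chi_2(z)$.

Let $\lambda_0$ be the uniform density on $\mathcal I\times\mathcal I\times\mathcal J$. Fix $\epsilon>0$ such that $\epsilon(\sum_l\sigma_l^2)^{1/2}\le\lambda_0/4$ everywhere. None of these choices depends on the schedule.

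Let $p$ attain the maximum in~\eqref{eq:rate}, and put $\lambda_\pm=\lambda_0\pm\epsilon\sigma_p$. Since $\|p\|\le1$, these are probability densities with $\lambda_\pm\ge\frac34\lambda_0$. By \Cref{lem:margins}(i),
\[
|\mathsf M_K\lambda_+-\mathsf M_K\lambda_-|=2\epsilon\,|p(1/K)|\,|\mathsf M_K\sigma_0|\le\tfrac12|p(1/K)|\,\mathsf M_K\lambda_0 .
\]
The chi-squared divergence of $\mathsf M_K\lambda_+$ from $\mathsf M_K\lambda_-$ is thus at most $p(1/K)^2/3$, and it is zero for $K<r$ by (ii). It dominates the Kullback--Leibler divergence, so~\eqref{eq:rate} gives
\begin{equation}\label{eq:KL}
\sum_{j=1}^m\mathrm{KL}\big(\mathsf M_{K_j}\lambda_+\,\big\|\,\mathsf M_{K_j}\lambda_-\big)\le\frac13 .
\end{equation}
By (i) and (iii), the density of $(u,v)$ under $\lambda_\pm$ is
\begin{equation}\label{eq:uv}
|\mathcal I|^{-2}\,\mathbf 1_{\mathcal I\times\mathcal I}(u,v)\;\pm\;\epsilon\,\cR_r\,\chi_1^{(r)}(u)\chi_1^{(r)}(v).
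\end{equation}
In particular, $u$ is uniform on $\mathcal I$ for both signs.

\emph{Step 2: Embedding many tables in one system.}
Let $L\ge2$ and fix a metric for $\mathcal P(M)$. By (F1), there are finitely supported measures $\nu_i^l$ within distance $1/L$ of $\nu_i$, for $i\in\{0,1\}$ and $1\le l\le L$, whose supports are disjoint from each other and from those of $\rho_1,\ldots,\rho_n$. Choose continuous functions $\psi_i^l:M\to[0,1]$ with pairwise disjoint supports, such that $\psi_i^l$ equals $1$ on the support of $\nu_i^l$ and $0$ on the supports of $\rho_1,\ldots,\rho_n$.

Given tables $\theta_l=(u_l,v_l,z_l)\in\Delta$ for $1\le l\le L$, define
\begin{gather*}
\pi^l=(1-u_l)\nu_0^l+u_l\nu_1^l,\qquad
\bP=\frac1L\bP_*+\Big(1-\frac1L\Big)\Big(\frac12\bP_0+\frac1{2L}\sum_{l=1}^L\delta_{\pi^l}\Big),\\
Q(x,\cdot)=(1-\psi(x))\nu_0+\psi(x)\nu_1,\qquad
\psi=\sum_{l=1}^L\Big(\frac{v_l-z_l}{1-u_l}\,\psi_0^l+\frac{z_l}{u_l}\,\psi_1^l\Big).
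\end{gather*}
The function $\psi$ is continuous with values in $[0,1]$. The system is regular, and it lies in $\mathcal S_{\gamma_0}$ because $G\succeq G_0/4$. Moreover,
\[
T\pi^l=(1-v_l)\nu_0+v_l\nu_1,\qquad T\rho_i=\nu_0 .
\]
We obtain two priors on systems by drawing $\theta_1,\ldots,\theta_L$ independently from $\lambda_+$, or independently from $\lambda_-$.

\emph{Step 3: The two laws of the data are close.}
For each cohort, record which of the components $\bP_*$, $\delta_{\rho_i}$, $\delta_{\pi^l}$ of $\bP$ produced it. These labels are independent of the tables, and their law does not depend on the sign. With probability at least $1-(m+m^2)/L$, no cohort comes from $\bP_*$ and no index $l$ is used twice. Condition on such labels. The cohorts are then independent, and the law of a cohort from $\rho_i$ does not depend on the sign.

A particle from $\pi^l$ can be generated by drawing bits $(\xi,\xi')$ from the table $\theta_l$ and then drawing $X\sim\nu^l_\xi$ and $X'\sim\nu_{\xi'}$ independently. Consequently, if the margins are $(a,a')$, the first cloud consists of $a$ draws from $\nu_1^l$ and $K_j-a$ draws from $\nu_0^l$. The second consists of $a'$ draws from $\nu_1$ and $K_j-a'$ draws from $\nu_0$, and all these draws are independent. If $K_j=\infty$, the cohort is a function of $l$ and $(u_l,v_l)$.

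In both cases, the cohort is obtained from margins with law $\mathsf M_{K_j}\lambda_\pm$ by a randomization that does not depend on the sign. By~\eqref{eq:KL} and Pinsker's inequality, the total variation distance between the two laws of the data is at most
\begin{equation}\label{eq:TV}
6^{-1/2}+(m+m^2)/L .
\end{equation}

\emph{Step 4: The two traces are far apart.}
Let $L\to\infty$ with the schedule fixed. By (F2), $\bh(\pi^l)-F(u_l)\to0$ uniformly in $l$ and $u_l$, while $\bh(T\pi^l)=F(v_l)$. The law of large numbers and~\eqref{eq:uv} show that, in probability under the respective prior,
\[
G\to\bar G=\frac12G_0+\frac1{2|\mathcal I|}\int_{\mathcal I}FF^\top du,\qquad
Y\to\bar Y\pm\frac\epsilon2\,\cR_r\,\bb\bb^\top,
\]
where $\bar Y$ does not depend on the sign. With $c_0=\frac\epsilon4\,\bb^\top\bar G^{-1}\bb>0$, it follows that
\[
\tr D_\infty\to\tr(\bar Y\bar G^{-1})\pm2c_0\cR_r .
\]
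Guess the sign by comparing $\tr\hat D$ with $\tr(\bar Y\bar G^{-1})$. By~\eqref{eq:TV}, the average of the two error probabilities is at least $\frac12(1-6^{-1/2})-o(1)$. Outside an event of probability $o(1)$, a wrong guess forces $|\tr\hat D-\tr D_\infty|\ge c_0\cR_r$. Since $\frac12(1-6^{-1/2})>\frac14$, for large $L$ some system in one of the two priors has the stated property.
\end{proof}

The trace is the sum of the eigenvalues, so the obstruction affects the spectrum of $D_\infty$ and cannot be removed by a change of basis.

\subsection{The Minimax Rate and Uniform Convergence}

Fix $0<\gamma\le\gamma_0$ and define the minimax error
\[
\mathcal E(\bK)=\inf_{\hat D}\;\sup_{(\bP,Q)\in\mathcal S_\gamma}\E\min\big(1,\|\hat D-D_\infty\|_F\big).
\]
The symbol $\asymp$ denotes equality up to positive factors that depend only on $\bh$, $r$, and $\gamma$.

\begin{corollary}\label{cor:minimax}
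If $d\ge r$ and one of (P), (S), or (E) holds, then $\mathcal E(\bK)\asymp\cR_r(\bK)$, and \Cref{algo:xdmd} attains this rate. In particular,
\begin{enumerate}[label=(\alph*),noitemsep]
\item for every dictionary of finite degree and every schedule, $\mathcal E(\bK)\asymp\cR_d(\bK)$;
\item for every $C^\infty$ dictionary and every schedule with $q\ge1$ distinct finite sizes, $\mathcal E(\bK)\asymp\cR_{\min(d,q)}(\bK)$;
\item for every dictionary and exact data, $\mathcal E(\bK)\asymp m^{-1/2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine \Cref{thm:upper,thm:lower}, using $|\tr(\cdot)|\le\sqrt n\,\|\cdot\|_F$ and $\cR_r\le1$. In (b), use (P) if $d\le q$ and (S) with $r=q$ otherwise. In (c), use (E) with $r=1$, where $\cR_1=(1+m)^{-1/2}$.
\end{proof}

Whether the error tends to zero can be decided for every continuous dictionary.

\begin{corollary}\label{cor:uniform}
Let $M$ be compact, let $\bh$ be any dictionary, and let $K_1,K_2,\ldots$ be an infinite schedule. Then $\mathcal E(K_1,\ldots,K_m)\to0$ if and only if either $\limsup_jK_j=\infty$, or $d<\infty$ and at least $d+1$ distinct sizes $K\ge d$ each occur infinitely often.
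\end{corollary}

\begin{proof}
Suppose that $\limsup_jK_j=\infty$. Metrize $\mathcal P(M)$ by $\sum_{i\ge1}2^{-i}|\int\phi_i\,d(\mu-\nu)|$, where the $\phi_i$ are dense in the unit ball of $C(M)$. The expected distance from a measure to its empirical measure with $K$ points is at most $K^{-1/2}$, and $\bh$ is uniformly continuous. Hence the means in the first paragraph of the proof of \Cref{thm:as} converge uniformly over systems. The averages of $k$ cohorts have variance at most $B^4/k$, so~\eqref{eq:perturb} shows that plain DMD along the subsequence converges uniformly.

Next, suppose that $d+1$ fixed sizes $K\ge d$ have each occurred $k$ times. Every polynomial admissible for $\cR_d$ is at most $k^{-1/2}$ in modulus at $d+1$ fixed points. Lagrange interpolation gives $\cR_d=O(k^{-1/2})$, and \Cref{thm:upper} applies.

Conversely, suppose that neither condition holds, so that $K^*=\limsup_jK_j<\infty$. All but finitely many cohorts then have a size that occurs infinitely often. If $d=\infty$, take $r=K^*+1$ and $p=1$. If $d<\infty$, take $r=d$ and $p(t)=\prod_K(t-1/K)$, where $K$ runs over the at most $d$ recurring sizes with $K\ge d$. In both cases, $p(0)\ne0$ and $\sum_{j:K_j\ge r}p(t_j)^2$ is finite. Thus $\cR_r$ stays bounded away from zero, and so does $\mathcal E$ by \Cref{thm:lower}.
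\end{proof}

\section{Examples}\label{sec:examples}

We evaluate the rate in closed form for three kinds of experiment. Implied constants may also depend on the number $q$ of sizes.

\begin{example}[One Size, and Linear Observables]\label{ex:one}
Let $\bar t$ and $s^2$ be the mean and variance of $t_1,\ldots,t_m$. Inverting the $2\times2$ matrix $V$ gives
\[
\cR_1^2=\frac{1+ms^2+m\bar t^{\,2}}{(1+m)(1+ms^2)+m\bar t^{\,2}}\asymp\frac1m+\frac{\bar t^{\,2}}{1+ms^2}.
\]
If all cohorts have size $K$, then for every $C^2$ dictionary
\[
\mathcal E\asymp m^{-1/2}+K^{-1},
\]
and plain DMD attains this rate. For a single size, therefore, no correction improves the worst-case order of the bias of plain DMD.

For $d=1$, the formula gives the minimax rate of every schedule. Splitting the cohorts equally between sizes $K$ and $K+1$ gives $m^{-1/2}+\min(K^{-1},Km^{-1/2})$. Splitting them between $K$ and $2K$ gives $m^{-1/2}$, the rate for exact data.
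\end{example}

\begin{example}[Several Sizes]\label{ex:several}
Let $\bh$ be $C^\infty$ or of degree at most $q$. Use each of $q$ finite sizes $K^{(1)},\ldots,K^{(q)}$ for $m/q$ cohorts, where $K^{(1)}\ge\min(d,q)$ and $K^{(i+1)}\ge2K^{(i)}$. Then
\[
\mathcal E\asymp\begin{cases}m^{-1/2}+\dfrac1{K^{(1)}\cdots K^{(q)}},&d\ge q,\\[2mm] m^{-1/2},&d<q.\end{cases}
\]
To see this, put $s_i=1/K^{(i)}$. Every polynomial of degree at most $q$ satisfies
\[
p(0)=\sum_{i=1}^qp(s_i)\prod_{l\ne i}\frac{s_l}{s_l-s_i}+p_q\prod_{i=1}^q(-s_i).
\]
Each factor $s_l/(s_l-s_i)$ has modulus at most $2$. An admissible $p$ has $|p(s_i)|\le\sqrt{q/m}$ and $|p_q|\le1$, with $p_q=0$ when $d<q$. This gives the upper bounds. The lower bounds come from multiples of $1$ and of $\prod_i(t-s_i)$. For instance, a dictionary of means and variances is learned at the rate for exact data from clouds of $2$, $4$, and $8$ particles.
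\end{example}

\begin{example}[A Fixed Number of Particles]
Suppose that $N$ particles may be divided into cohorts of at most $q$ distinct sizes, and that $\bh$ is $C^\infty$ with $d\ge q$. For large $N$, the smallest minimax error over all such schedules is of order
\[
N^{-q/(2q+1)}.
\]
Indeed, put $K=\lceil N^{1/(2q+1)}\rceil$. By \Cref{ex:several}, the sizes $K,2K,\ldots,2^{q-1}K$ attain this order. Conversely, for any such schedule let $p(t)=\prod(t-1/K')$, where $K'$ runs over the sizes that are at most $K$. Then $\|p\|\le2^q$ and $|p(0)|\ge K^{-q}$. At most $N/K$ cohorts are larger than $K$, and $|p(t_j)|\le|p(0)|$ for each of them. Hence $\cR_q^{-2}\le4^qK^{2q}+N/K$, and \Cref{thm:lower} applies.

This quantifies the cost of losing the labels. If $d<\infty$ and the particles are tracked, one can form $\bff(X'_I)\bff(X_J)^\top$ with disjoint $I,J$, which is unbiased for $Y$, and likewise for $G$. Cohorts of the single size $2d$ then give an error $O(N^{-1/2})$. Without labels, a single size gives $N^{-1/3}$ at best, while $d+1$ sizes restore $N^{-1/2}$.
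\end{example}

\section{Future Directions}\label{sec:future}

Our results leave several questions open.

\begin{description}[leftmargin=*]
\item[Quantitatively smooth dynamics:] The kernels in \Cref{thm:lower} are continuous, but their moduli of continuity deteriorate as $m$ grows. This is why a single size $K\ge2d$ permits convergence for each system but not uniform convergence. We do not know the optimal rate under a fixed H\"older bound on the kernel.

\item[Rough or growing dictionaries:] For nonpolynomial observables of low smoothness, we decide when convergence is possible but do not determine its rate from finite cohorts. We also do not claim that our constants are sharp in $n$ or $r$.

\item[Dependent cohorts:] As in~\cite[Thm.~5.1]{OTY}, our snapshot pairs are independent. Following one cloud through many frames produces dependent pairs and requires a different analysis.
\end{description}

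\appendix

\section{Dictionaries of Finite Degree}\label{app:polar}

\begin{proof}[Proof of \Cref{lem:polar}]
Fix $x_1,\ldots,x_k\in M$, and consider the continuous function $P(y)=\bh(\sum_iy_i\delta_{x_i})$ on the probability simplex. It is a polynomial of degree at most $d$ along every line. Thus $\partial_e^{d+1}P=0$ in the sense of distributions, in the interior of the simplex, for every tangent direction $e$. The operators $\partial_e^{d+1}$ span all partial derivatives of order $d+1$, so $P$ is a polynomial of degree at most $d$.

Since $\sum_iy_i=1$, we can write $P$ as a homogeneous form of degree $d$ with symmetric coefficients. By the polarization identity, the coefficient with indices $i_1,\ldots,i_d$ is $\bff(x_{i_1},\ldots,x_{i_d})$, where
\[
\bff(x_1,\ldots,x_d)=\frac1{d!}\sum_{\emptyset\ne I\subset\{1,\ldots,d\}}(-1)^{d-|I|}\,|I|^d\;\bh\Big(\frac1{|I|}\sum_{i\in I}\delta_{x_i}\Big).
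\]
This function is bounded, continuous, and symmetric. We have shown that $\bh(\pi)=\pi^{\otimes d}(\bff)$ for finitely supported $\pi$. Both sides are continuous, so the identity holds on $\mathcal P(M)$.
\end{proof}

\section{Expansion in the Reciprocal Cohort Size}

Expansions of the following kind are well known~\cite{LemairePages,CST}. We include a proof of the uniform version that we need.

\begin{lemma}\label{lem:expansion}
Let $\zeta_1,\zeta_2,\ldots$ be i.i.d.\ in a closed ball of a separable Hilbert space. Let $\Theta$ be a matrix-valued $C^{2s}$ function whose derivatives of orders $0,\ldots,2s$ are bounded on the ball. There is a polynomial $\Pi$ of degree less than $2s$, with $\Pi(0)=\Theta(\E\zeta_1)$ and $\|\Pi\|\le C$, such that
\[
\Big\|\E\,\Theta\Big(\frac1K\sum_{i=1}^K\zeta_i\Big)-\Pi(1/K)\Big\|_F\le CK^{-s}\qquad\text{for all }K\ge1 .
\]
The constant $C$ depends only on $s$, the radius of the ball, and the derivative bounds.
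\end{lemma}

\begin{proof}
Put $\bar\eta=K^{-1}\sum_{i\le K}(\zeta_i-\E\zeta_i)$, and let $\Lambda$ be a bounded $k$-linear map with $k\ge1$. Expand $\Lambda[\bar\eta,\ldots,\bar\eta]$ and group the index tuples by the partition $\mathfrak p$ of $\{1,\ldots,k\}$ that records which indices are equal. This gives
\[
\E\,\Lambda[\bar\eta,\ldots,\bar\eta]=\sum_{\mathfrak p}\frac{K(K-1)\cdots(K-|\mathfrak p|+1)}{K^k}\,\Lambda_{\mathfrak p},
\]
where $\Lambda_{\mathfrak p}$ is independent of $K$ and is bounded in terms of $k$, the norm of $\Lambda$, and the radius. By independence and centering, $\Lambda_{\mathfrak p}=0$ if $\mathfrak p$ has a singleton block. The remaining partitions have $|\mathfrak p|\le k/2$. The expectation is therefore a polynomial in $1/K$ with bounded coefficients, containing only powers between $k/2$ and $k-1$.

Apply this to the terms of orders $1,\ldots,2s-1$ in the Taylor expansion of $\Theta$ at $\E\zeta_1$. Together with the constant term, they define $\Pi$. The Taylor remainder is at most $C|\bar\eta|^{2s}$. Applying the same formula to a product of $s$ inner products gives $\E|\bar\eta|^{2s}\le CK^{-s}$.
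\end{proof}

\end{document}
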